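\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\In}{\mathcal{I}_n}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}

\begin{document}
\title{Efficient Covariate Balance with Two Crossed Sets of Cluster Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
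\maketitle

\begin{abstract}
Units in an observational study often belong to two crossed sets of clusters, such as hospitals and physicians, whose unmeasured characteristics confound the treatment effect. When the clusters are small, the classical efficiency bound no longer applies. We determine the bound that replaces it, with no restriction on the sizes of the clusters or on how they intersect. We assume a constant average effect, bounded mean outcomes, a common error variance $\sigma^2$, treatment probabilities bounded away from zero and one, and covariates recorded to finite precision. Each unit is weighted by the fraction of exactly balanced subsamples that contain it. Let $\In$ be the total expected variance of the treatment indicators given the number treated in every cluster. If $\In$ is of order $n$, the estimator is root-$n$ consistent when either an additive logit model for treatment or an additive linear model for the outcome is correct. When both are correct, its asymptotic variance is $\sigma^2/\In$. Under normal errors this is the local asymptotic minimax bound in the logit model, and if $\In=o(n)$ then no estimator is locally uniformly root-$n$ consistent. The proof rests on a new locality theorem for predicting treatment assignments from cluster totals.
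\end{abstract}

\section{Introduction}\label{intro}

Observational studies of medical care are usually clustered in more than one way. Whether a patient receives a given operation depends on the hospital and on the physician, and so does the outcome. Physicians may work at several hospitals, so the two classifications are crossed. Their relevant characteristics are rarely recorded, and many clusters contribute only a few patients. The number of unknown cluster effects can then be proportional to the sample size.

Balancing weights adjust for confounding without using the outcomes. Josey et al.\ (2019) unify several such methods as projections under Bregman distances. For a fixed number of balance functions, they show that the weights are doubly-robust and derive the variance attained when both working models hold. Under a constant effect and equal variances, the best of these methods is the one that corresponds to the overlap weights of Li et al.\ (2018). The first limitation that Josey et al.\ name is clustering by hospitals, clinics and physicians.

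A single set of clusters is well studied. Yang (2018) adds balance constraints for every cluster, Arkhangelsky and Imbens (2019) obtain doubly-robust estimators by conditioning on cluster-level sufficient statistics, and Ben-Michael et al.\ (2026) compare and extend these strategies. For the slope of a one-way logit model, Hahn (1997) shows that conditioning is efficient. These analyses rely on the data splitting into independent clusters.

With two crossed factors, the data may form one connected network. Charbonneau (2017) and Graham (2017) remove the logit effects by using sets of four observations, and Dano et al.\ (2025) describe all contrasts that remove them. To our knowledge, this literature gives no efficiency bound for a treatment effect on a general crossed layout. The difficulty is that conditioning on all cluster totals is a global operation. Distant totals might reveal a unit's treatment, in which case the unit is lost to a conditional analysis. A different estimator, with nonzero but negligible bias, might still be able to use it.

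We prove that this does not happen on any two-way layout. Given positivity, bounded neighborhoods of small clusters predict the treatments almost as well, on average, as all of the totals together. This yields the exact efficiency bound for a constant treatment effect under normal errors of common variance. For covariates of finite precision, the bound is attained by nonnegative, exactly balancing, outcome-free weights that have no tuning parameter. The layout need not be random, connected or locally tree-like, and the cluster sizes are arbitrary. The weights themselves combine old ideas: the conditional assignment distribution of Rosenbaum (1984, 1987) and the estimating equation of Robins et al.\ (1992). Our contribution is the locality theorem and the optimality theory that follows from it.

Section \ref{notation} states the assumptions. Section \ref{main} defines the weights and presents the results. Section \ref{related} compares the bound with the variances of familiar estimators, and Section \ref{discussion} describes what remains open. All proofs are in the appendix.

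\section{Background and Preliminaries}\label{notation}

\subsection{Notation and Definitions}

Units are indexed by $i=1,\ldots,n$, and $Z_i\in\{0,1\}$ is the treatment of unit $i$. A \textit{two-way layout} $\mathcal V$ consists of two families of subsets of the units, called \textit{clusters}. Clusters within a family are disjoint, so each unit belongs to at most two clusters. The \textit{total} of cluster $v$ is $T_v=\sum_{i\in v}Z_i$, and $\bT=(T_v)_{v\in\mathcal V}$.

Let $\mathbf c(\mathbf X_i)$ be a vector of $m$ balance functions of the measured covariates, including an intercept. The columns of the matrix $\bA$ are the cluster indicators and the balance functions, evaluated at the $n$ units. We write $\|\cdot\|$ for the Euclidean norm, $H$ for entropy in nats, and $\Phi$ for the standard normal distribution function. The binary entropy function is $h$; it satisfies $h(p)\le 2\sqrt{p(1-p)}$.

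\subsection{Potential Outcomes Model}

All probabilities are conditional on the layout, the covariates and the unmeasured cluster characteristics. These may change arbitrarily with $n$. The observed outcome is $Y_i=Y_i(Z_i)$, and $\pi_i=\Pr\{Z_i=1\}$.

\begin{assumption}[Ignorability and Constant Effect]\label{a1}
The triples $(Z_i,Y_i(0),Y_i(1))$ are independent across units, and $Z_i$ is independent of $(Y_i(0),Y_i(1))$. Moreover, $Y_i(z)=\mu_i+\tau z+\varepsilon_i(z)$, where the $\mu_i$ are uniformly bounded and the errors have mean zero, a fixed variance $\sigma^2>0$, and uniformly bounded third absolute moments.
\end{assumption}

\begin{assumption}[Positivity]\label{a2}
There is a fixed $\eta>0$ such that $\eta\le\pi_i\le1-\eta$ for all $i$.
\end{assumption}

\begin{assumption}[Finite Precision]\label{a3}
The vector $\sum_i Z_i\mathbf c(\mathbf X_i)$ has $e^{o(n)}$ possible values.
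\end{assumption}

Assumption \ref{a3} holds if $m=o(n/\log n)$ and the balance functions are, in suitable units, integers bounded by a fixed power of $n$. It also allows indicators for a fixed number of further factors with $o(n)$ levels each, such as region and year.

The \textit{propensity model} states that $(\operatorname{logit}\pi_i)_{i\le n}$ lies in the column space of $\bA$. The \textit{outcome model} states that $\bmu=(\mu_i)_{i\le n}$ lies in that space. Both models have an unrestricted additive effect for every cluster.

\section{Balanced Subsamples}\label{main}

\subsection{Definition}

Call a set of units $B$ \textit{balanced} if $\sum_{i\in B}(2Z_i-1)A_{ij}=0$ for every column $j$ of $\bA$. Such a subsample has equally many treated and control units in every cluster, and equal covariate sums in the two groups. Let $\mathcal B$ be the collection of balanced sets, which includes the empty set. We define
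\begin{equation}\label{weights}
\hat p_i=\frac{|\{B\in\mathcal B: i\in B\}|}{|\mathcal B|},\qquad
\hat\tau=\frac{\sum_i(2Z_i-1)\hat p_iY_i}{\sum_i\hat p_iZ_i},
\end{equation}
with $\hat\tau=0$ if the denominator vanishes. Write $b_i=(2Z_i-1)\hat p_i$ for the signed weights.

\begin{lemma}\label{basic}
The weights satisfy $\bA^{T}\bb=\mathbf 0$, and hence $\sum_i\hat p_iZ_i=\frac12\sum_i\hat p_i$. Under the propensity model, $\bb=\bZ-\E[\bZ\mid\bA^{T}\bZ]$, and $\E(\bb^{T}\mathbf r)^2\le\|\mathbf r\|^2/4$ for every fixed vector $\mathbf r$.
\end{lemma}

The quantity that governs the problem is
\begin{equation}\label{info}
\In=\In(\bpi)=\sum_{i=1}^n\E\,\V(Z_i\mid\bT).
\end{equation}
It measures the variation in treatment that remains after the cluster totals are known.

\subsection{Locality}

For an integer $K\ge1$, let $S_i(K)$ be the set of clusters that can be reached from unit $i$ by a chain of at most $K$ clusters, each having at most $K$ units. A chain starts at a cluster containing $i$, and consecutive clusters intersect. Define
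\[
\phi_i^K=\E[Z_i\mid T_v,\ v\in S_i(K)].
\]
With $N_K=2K^{K+1}$, each $S_i(K)$ has at most $N_K$ members, and each cluster lies in at most $N_K$ of these sets.

\begin{theorem}\label{local}
For every $\eta,\delta>0$ there is an integer $K$ with the following property. For every $n$, every two-way layout, all independent $Z_i$ with $\eta\le\pi_i\le1-\eta$, and every function $\bW$ of $\bZ$ with $H(\bW\mid\bT)\le n/K$,
\[
\E\big\|\E[\bZ\mid\bT,\bW]-\bphi^K\big\|^2\le\delta n .
\]
\end{theorem}

Thus neither distant totals nor a small amount of arbitrary extra information can improve much on local prediction. In particular, $\In/n$ can be computed to any given accuracy from neighborhoods of bounded size.

In graph terms, Theorem \ref{local} concerns the recovery of a random subgraph of an arbitrary bipartite graph from its degrees. Related recovery problems have been studied on random graphs by Montanari (2008), who reveals a small random fraction of the unknowns, and by Ding et al.\ (2023), who locate the recovery threshold for planted matchings. Theorem \ref{local} needs no such perturbation, and it remains valid at a threshold. Its closest analogue may be the theorem of Aizenman et al.\ (1987) that the number of percolation clusters per site is continuously differentiable even at the critical point.

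The proof adds a little noise to the totals. We first show that side information about $\bZ$ is of almost no use when its strength is a small multiple of the noise level. A zero-free region for the noisy likelihood then extends this conclusion, by analytic continuation, to every fixed multiple. Finally, at a large multiple the side information outweighs the noise.

\subsection{Double-Robustness}

\begin{theorem}\label{dr}
Let Assumptions \ref{a1}--\ref{a3} hold on any sequence of two-way layouts, and suppose that $\In/n\to\iota>0$.
\begin{enumerate}
\item If the propensity model holds, then $\hat\tau-\tau=O_p(n^{-1/2})$.
\item If the outcome model holds, then $\hat\tau-\tau=O_p(n^{-1/2})$ and
\[
\frac{\sum_i\hat p_iZ_i}{\sigma\|\hat{\mathbf p}\|}(\hat\tau-\tau)\to_d\mathcal N(0,1).
\]
\item If both models hold, then $n^{-1}\sum_i\hat p_iZ_i\to_p\iota$ and
\[
\sqrt n(\hat\tau-\tau)\to_d\mathcal N(0,\sigma^2/\iota).
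\]
The same is true if the propensity model holds and the distance from $\bmu$ to the column space of $\bA$ is $o(\sqrt n)$.
\end{enumerate}
\end{theorem}

\subsection{The Efficiency Bound}

Fix a reference sequence $(\bpi^0,\bmu^0,\tau^0)$ at which Assumptions \ref{a1}--\ref{a3} and both models hold. For $0<r\le\eta/2$, let $\mathcal P_n(r)$ be the set of laws that have $\mathcal N(0,\sigma^2)$ errors, obey the propensity model, and satisfy
\[
\max_i|\pi_i-\pi_i^0|\le r,\qquad \max_i|\mu_i-\mu_i^0|\le r,\qquad|\tau-\tau^0|\le r .
\]
The outcome model may fail slightly on this set. These are among the laws that a doubly-robust method is meant to handle.

\begin{theorem}\label{minimax}
On any sequence of two-way layouts, suppose that $\In(\bpi^0)/n\to\iota\ge0$, and let $c>0$.
\begin{enumerate}
\item For every sequence of estimators $\tilde\tau$ and every $0<r\le\eta/2$,
\[
\liminf_{n\to\infty}\ \sup_{\mathcal P_n(r)}\Pr\{\sqrt n|\tilde\tau-\tau|>c\}\ \ge\ 2\Phi(-c\sqrt\iota/\sigma).
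\]
\item If $\iota>0$, the estimator in (\ref{weights}) attains this bound:
\[
\lim_{r\to0}\ \limsup_{n\to\infty}\ \sup_{\mathcal P_n(r)}\Pr\{\sqrt n|\hat\tau-\tau|>c\}=2\Phi(-c\sqrt\iota/\sigma).
\]
\end{enumerate}
\end{theorem}

The lower bound applies to all estimators. They may be biased, may model the outcomes, and may depend on the reference point. When $\iota=0$ the bound equals one for every $c$, so uniform root-$n$ estimation is impossible. Since $\In/n$ is bounded, its convergence can always be arranged by passing to a subsequence. The two cases can also be told apart by counting.

\begin{corollary}\label{count}
For independent treatments satisfying Assumption \ref{a2}, $\In=o(n)$ if and only if $H(\bZ\mid\bT)=o(n)$. Under Assumption \ref{a3} and the propensity model, this is also equivalent to $\E\log|\mathcal B|=o(n)$.
\end{corollary}

In the setting of Theorem \ref{minimax}, root-$n$ estimation is therefore possible exactly when the balanced subsamples are exponentially numerous.

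\section{Relationship with other Methods}\label{related}

\subsection{Bregman Distances and Overlap Weights}

Start from the uniform distribution on all subsamples and project it, in relative entropy, onto the distributions that are balanced on average. The projection includes units independently. Its inclusion probabilities are the binary relative entropy weights of Josey et al.\ (2019). Projecting instead onto the distributions that are balanced with probability one gives the uniform distribution on $\mathcal B$, and hence (\ref{weights}).

If there are $o(n)$ clusters, then $H(\bT)\le\sum_v\log(1+|v|)=o(n)$. Theorem \ref{local}, applied to the empty layout with $\bW=\bT$, gives $\In=\sum_i\pi_i(1-\pi_i)+o(n)$. The bound then reduces to the overlap variance in Corollary 1 of Josey et al.\ (2019). Thus unmeasured cluster effects cost nothing asymptotically once the average cluster size diverges, however slowly.

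\subsection{Fixed Effects Regression}

Suppose that $\pi_i=1/2$ and that the intercept is the only covariate. With a single family of clusters of size $d$, we have $\In=n(1-1/d)/4$, and $\hat\tau$ is the least squares estimator with cluster effects. Robustness has no cost in this case.

Crossing changes this. Split the units into $2\times2$ tables, with hospitals as rows, physicians as columns, and one unit per cell. The totals determine a table unless it is one of the two checkerboards, so $\In=n/32$. Least squares has one residual degree of freedom per table, and its asymptotic variance under the outcome model is $16\sigma^2/n$. By Theorem \ref{minimax}, robustness to that model doubles the smallest possible variance.

\subsection{Methods Based on Four Observations}

The contrasts of Charbonneau (2017) require $2\times2$ tables, and a sparse layout may have none. The weights in (\ref{weights}) do not require them. By Corollary \ref{count}, $\In$ is of order $n$ whenever
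\[
\liminf_{n\to\infty}\ \frac1n\Big[\sum_ih(\pi_i)-\sum_v\log(1+|v|)\Big]>0,
\]
because the expression in brackets is at most $H(\bZ\mid\bT)$. For $\pi_i=1/2$, this covers every layout whose average cluster size is at least six.

\section{Discussion}\label{discussion}

Averaging over exactly balanced subsamples extends overlap weighting to two crossed sets of unmeasured cluster effects. Under our assumptions and normal errors, these weights are locally asymptotically minimax on every layout that permits root-$n$ estimation. When both models hold, their total among the treated units estimates the information in the study, and it is available before any outcome is examined.

The results have limits. They concern a constant effect and a common error variance. When the outcome model is far from correct, we obtain a rate but no limiting distribution. The constant $K$ in Theorem \ref{local} comes from a compactness argument and is not explicit. Without covariates, balanced subsamples correspond to subgraphs of a bipartite graph with given degrees, which can be sampled almost uniformly in polynomial time (Jerrum et al., 2004). We give no such algorithm when there are covariates.

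Finally, the proof uses the fact that there are only two families of small clusters. We do not know the efficiency bound for three such families, or whether conditioning attains it.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aizenman, M. and Grimmett, G. (1991). Strict monotonicity for critical points in percolation and ferromagnetic models. \textit{J. Stat. Phys.}, 63:817--835.

Aizenman, M., Kesten, H., and Newman, C. M. (1987). Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. \textit{Comm. Math. Phys.}, 111:505--531.

Alimohammadi, Y., Anari, N., Shiragur, K., and Vuong, T.-D. (2021). Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. \textit{Proc. 53rd STOC}.

Arkhangelsky, D. and Imbens, G. W. (2019). The role of the propensity score in fixed effect models. arXiv:1807.02099.

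Barvinok, A. (2016). \textit{Combinatorics and Complexity of Partition Functions}. Springer.

Ben-Michael, E., Feller, A., and Keele, L. (2026). A weighting framework for clusters as confounders in observational studies. arXiv:2602.05041.

Borcea, J., Br\"and\'en, P., and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. \textit{J. Amer. Math. Soc.}, 22:521--567.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \textit{J. Funct. Anal.}, 22:366--389.

Charbonneau, K. B. (2017). Multiple fixed effects in binary response panel data models. \textit{Econom. J.}, 20:S1--S13.

Dano, K., Honor\'e, B. E., and Weidner, M. (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.

Ding, J., Wu, Y., Xu, J., and Yang, D. (2023). The planted matching problem: sharp threshold and infinite-order phase transition. \textit{Probab. Theory Related Fields}, 187:1--71.

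Franz, S. and Parisi, G. (1995). Recipes for metastable states in spin glasses. \textit{J. Physique I}, 5:1401--1415.

Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. \textit{Econometrica}, 85:1033--1063.

Hahn, J. (1997). A note on the efficient semiparametric estimation of some exponential panel models. \textit{Econometric Theory}, 13:583--588.

Jerrum, M., Sinclair, A., and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \textit{J. ACM}, 51:671--697.

Josey, K. P., Juarez-Colunga, E., Yang, F., and Ghosh, D. (2019). A framework for covariate balance using Bregman distances. arXiv:1903.00390.

Li, F., Morgan, K. L., and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. \textit{J. Amer. Statist. Assoc.}, 113:390--400.

Montanari, A. (2008). Estimating random variables from random sparse observations. \textit{Eur. Trans. Telecommun.}, 19:385--403.

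Payar\'o, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \textit{IEEE Trans. Inform. Theory}, 55:3613--3628.

Robins, J. M., Mark, S. D., and Newey, W. K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \textit{Biometrics}, 48:479--495.

Rosenbaum, P. R. (1984). Conditional permutation tests and the propensity score in observational studies. \textit{J. Amer. Statist. Assoc.}, 79:565--574.

Rosenbaum, P. R. (1987). Model-based direct adjustment. \textit{J. Amer. Statist. Assoc.}, 82:387--394.

Ruelle, D. (1971). Extension of the Lee--Yang circle theorem. \textit{Phys. Rev. Lett.}, 26:303--304.

Ruelle, D. (1999). Zeros of graph-counting polynomials. \textit{Comm. Math. Phys.}, 200:43--56.

Yang, S. (2018). Propensity score weighting for causal inference with clustered data. \textit{J. Causal Inference}, 6(2).
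\par\endgroup

\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma \ref{basic}}

\begin{proof}
Switching the treatments of the units in $B$ maps $\mathcal B$ bijectively onto $\{\bz\in\{0,1\}^n:\bA^T\bz=\bA^T\bZ\}$. The vector $\bb$ is the average of $\bZ-\bz$ over this set, so $\bA^T\bb=\mathbf 0$. The intercept column gives the identity for $\sum_i\hat p_iZ_i$. Under the propensity model, $\Pr\{\bZ=\bz\}$ depends only on $\bA^T\bz$, so the average is a conditional expectation. Therefore $\E(\bb^T\mathbf r)^2\le\V(\bZ^T\mathbf r)\le\|\mathbf r\|^2/4$.
\end{proof}

\subsection{Lemmas on Noisy Totals}

We use five known facts. A real polynomial is \textit{stable} if it has no zero with all of its variables in the open upper half-plane.
\begin{enumerate}
\item[(F1)] (Grace--Walsh--Szeg\H o.) Let $P$ be symmetric and affine in each of $d$ variables. If $P(s,\ldots,s)$ has degree $d$ and all of its zeros lie in a closed disc, then $P\ne0$ when all variables lie outside that disc.
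\item[(F2)] (Asano contraction; Ruelle, 1971.) Let $\mathcal D\subset\mathbb C\setminus\{0\}$ be closed in $\mathbb C$. If $a_0+a_1s_1+a_2s_2+a_3s_1s_2\neq0$ whenever $s_1,s_2\notin\mathcal D$, then $a_0+a_3w\ne0$ whenever $w\notin-\mathcal D\cdot\mathcal D$.
\item[(F3)] (Borcea et al., 2009.) Setting a variable to a real value, or extracting the coefficient of one of its powers, turns a stable polynomial into a stable polynomial or zero. A stable polynomial with nonnegative coefficients has a stable homogenization, so its nonzero homogeneous parts are stable.
\item[(F4)] (Brascamp and Lieb, 1976.) Under a density proportional to $e^{-\psi}$ with $\nabla^2\psi\succeq\frac12\mathbf I$, every smooth $f$ satisfies $\V f\le2\E\|\nabla f\|^2$.
\item[(F5)] (Payar\'o and Palomar, 2009.) Let $\mathbf G$ equal $\sqrt t\,\bZ$ plus independent standard normal noise, with $\bZ$ bounded. The derivative in $t$ of $\E\|\bZ-\E[\bZ\mid\mathbf G]\|^2$ is $-\sum_{i,j}\E\Cov(Z_i,Z_j\mid\mathbf G)^2$.
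\end{enumerate}

Fix $0<x\le1/4$. Let $N_{vi}$, for $i\in v$, be independent Bernoulli$(x)$ variables that are independent of $\bZ$, and put
\[
\tilde T_v=\sum_{i\in v}|Z_i-N_{vi}|,\qquad \ell^x_v(k\mid\bz)=\Pr\{\tilde T_v=k\mid\bZ=\bz\}.
\]
This likelihood is positive for $0\le k\le|v|$, and it depends on $\bz$ only through the total of $v$. For a set $\mathcal V'\subset\mathcal V$ of reported clusters with reported values $\bk$, define
\[
\Xi_{\bk}(\bw)=\sum_{\bz\in\{0,1\}^n}\prod_iw_i^{z_i}\prod_{v\in\mathcal V'}\ell_v^x(k_v\mid\bz),\qquad
\bar z_i(\bw)=\frac{w_i}{\Xi_{\bk}(\bw)}\frac{\partial\Xi_{\bk}(\bw)}{\partial w_i}.
\]
For positive $\bw$, the normalized summands form a law with mean $\bar\bz(\bw)$, which we call an \textit{$x$-measure}. Any exponential tilt of an $x$-measure is an $x$-measure. The choice $w_i=\pi_i/(1-\pi_i)$ gives the posterior of $\bZ$.

The first part of the next lemma follows the method of Ruelle (1999). The step from a zero-free sector to covariance bounds is due to Alimohammadi et al.\ (2021).

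\begin{lemma}\label{zerofree}
\begin{enumerate}
\item[(a)] $\Xi_{\bk}(\bw)\ne0$ if each $w_i\in\mathbb C$ satisfies $|w_i|<x^2$ or $|\arg w_i|<2x$. If all $|w_i|<x^2/2$, then $|\bar z_i(\bw)|\le1$.
\end{enumerate}
Now let $\bw$ be positive, let $\bd\in[-1,1]^n$, and write $\bw e^{\zeta\bd}=(w_ie^{\zeta d_i})_{i\le n}$.
\begin{enumerate}
\item[(b)] $|\bar z_i(\bw e^{\zeta\bd})|\le1$ whenever $|\operatorname{Im}\zeta|\le x$.
\item[(c)] Under every $x$-measure, $\sum_j|\Cov(z_i,z_j)|\le1/(2x)$ for all $i$.
\item[(d)] For $t>0$, the quantity $\log\Xi_{\bk}(\bw e^{t\bd})-\log\Xi_{\bk}(\bw)$ changes by at most $2t/x$ when one $k_v$ changes by one.
\end{enumerate}
\end{lemma}

\begin{proof}
Add unreported singleton clusters until every unit has exactly two clusters, and give each unreported cluster the likelihood $1$. Attach to $v$ the symmetric polynomial $\sum_{\bz\in\{0,1\}^v}\ell_v^x(k_v\mid\bz)\prod_{i\in v}s_{vi}^{z_i}$. On the diagonal it equals $(1+s)^{|v|}$ if $v$ is unreported, and otherwise
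\[
\binom{|v|}{k_v}\{x+(1-x)s\}^{k_v}\{1-x+xs\}^{|v|-k_v}.
\]
With $a=x/(1-x)$, all zeros lie in the closed disc $\mathcal D$ with diameter $[-1/a,-a]$. By (F1), the product of the cluster polynomials is nonzero when all variables lie outside $\mathcal D$. Applying (F2) to the two variables of each unit in turn shows that $\Xi_\bk(\bw)\neq0$ when no $w_i$ lies in $-\mathcal D\cdot\mathcal D$. The arguments of the points of $-\mathcal D$ fall short of a right angle by at least $2\arctan a$. Hence points of $-\mathcal D\cdot\mathcal D$ have modulus at least $a^2\ge x^2$ and argument at least $4\arctan a\ge2x$ in absolute value. This proves the first claim in (a).

Multiplying $w_i$ by $\lambda$ multiplies $\Xi_\bk$ by $1+(\lambda-1)\bar z_i$. If all $|w_i|<x^2/2$, this factor is nonzero for $|\lambda|\le2$, which proves the second claim.

The same zero-free region holds when one likelihood is replaced by $\ell^x_v(k\mid\cdot)+\lambda\ell^x_v(k+1\mid\cdot)$ with $\lambda\ge0$. Indeed, one linear factor of the diagonal is then replaced by a nonnegative combination of the two linear factors, and its zero still lies in $[-1/a,-a]$.

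Let $Q(\zeta)$ be either of the following ratios, evaluated at $\bw e^{\zeta\bd}$. The first is the part of $\Xi_\bk$ with $z_i=1$ divided by the part with $z_i=0$. The second is $\Xi_{\bk'}/\Xi_\bk$, where $\bk'$ increases one $k_v$ by one. In both cases the denominator plus $\lambda$ times the numerator is nonzero for all $\lambda\ge0$ on the strip $|\operatorname{Im}\zeta|<2x$. Thus $Q$ is holomorphic there, positive on the real line, and never a negative real number. By the open mapping theorem it is never zero.

The principal argument of $Q$ is therefore bounded and harmonic, and it vanishes on the real line. The maximum principle on each half of the strip bounds $|\arg Q(\zeta)|$ by $|\operatorname{Im}\zeta|/(2x)$ times a straight angle. Consequently $\operatorname{Re}Q\ge0$ for $|\operatorname{Im}\zeta|\le x$, and $|(\log Q)'|\le2/x$ on the real line.

For the first ratio, $\bar z_i=Q/(1+Q)$, which gives (b). Also $(\log Q)'(0)=\sum_jd_j\Cov(z_i,z_j)/\V(z_i)$, which gives (c) when the $d_j$ are chosen as signs. The second ratio gives (d).
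\end{proof}

Let $\mathcal V_i(r)$ be the set of clusters reached from $i$ by a chain of at most $r$ clusters of any size. The following is an interpolation argument in the style of Barvinok (2016).

\begin{lemma}\label{truncate}
Given $x,\eta,\delta>0$, there is an $r$ such that, for every layout, every $\bpi\in[\eta,1-\eta]^n$ and every $i$,
\[
\big|\E[Z_i\mid\tilde T_v,\ v\in\mathcal V]-\E[Z_i\mid\tilde T_v,\ v\in\mathcal V_i(r)]\big|\le\delta .
\]
\end{lemma}

\begin{proof}
Let $\bw$ be the prior odds, and let $D(\zeta)$ be the difference between the two versions of $\bar z_i(\zeta\bw)$. By Lemma \ref{zerofree}(a,b), $D$ is holomorphic and bounded by $2$ on the connected domain $\{|\zeta|<\eta x^2/2\}\cup\{\zeta\neq0:|\arg\zeta|<x\}$.

Call two units adjacent if they share a cluster. In the power series of $\log\Xi_\bk$, the coefficient of a monomial is unchanged when the variables outside its support are set to zero. If the support is disconnected, $\Xi_\bk$ then factorizes and the coefficient vanishes. A connected support that contains $i$ and has at most $r$ units meets only clusters in $\mathcal V_i(r)$, so its coefficient is the same in both versions. Hence the Taylor coefficients of $D$ at zero vanish through order $r$. By Montel's theorem and the identity theorem, $D(1)\to0$ as $r\to\infty$, uniformly over all such functions.
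\end{proof}

Fix an integer $\Delta\geq1$, and let $U$ be the set of units all of whose clusters have at most $\Delta$ members. Mark each unit of $U$ independently with probability $\gamma$. The observation $\mathcal O(x,\gamma,t)$ consists of the marks, the noisy totals of the clusters that have no marked unit, and the variables $G_i=\sqrt t Z_i+\xi_i$ for $i\in U$, where the $\xi_i$ are independent standard normal. The posterior of $\bZ$ is an $x$-measure. Put
\[
R(x,\gamma,t)=\frac1n\sum_{i\in U}\E\,\V\{Z_i\mid\mathcal O(x,\gamma,t)\}.
\]
The next lemma compares the two perturbations through their derivatives, as Aizenman and Grimmett (1991) did for percolation.

\begin{lemma}\label{compare}
There are $C\ge2$ and $x_0>0$, depending only on $\eta$ and $\Delta$, such that
\[
R(x,x,x/C)\ge R(x,0,0)-x\qquad\text{for all }x\le x_0 .
\]
\end{lemma}

\begin{proof}
Put $C_1=\Delta(4/\eta)^\Delta$, $C=16C_1^2$ and $x_0=1/(C\Delta)$. We show that $-\partial_tR\le C+C\partial_\gamma R$ for $t\le x$. Integrating along the line $\gamma=Ct$ then proves the lemma.

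Let $\mathcal H_i$ and $\mathcal O_i$ be the observations when $i$ is forced to be marked and unmarked, respectively. By (F5), and by differentiating in each marking probability,
\[
-n\,\partial_tR=\sum_{i,j\in U}\E\Cov(Z_i,Z_j\mid\mathcal O)^2,\qquad
n\,\partial_\gamma R=\sum_{i,j\in U}\E\big(\E[Z_j\mid\mathcal O_i]-\E[Z_j\mid\mathcal H_i]\big)^2 .
\]
Fix $i\in U$. In the first sum, the term $j=i$ is at most $1/16$, and the other terms vanish when $i$ has no reported cluster. Let $\alpha=\Pr\{Z_i=1\mid G_i\}$. By (F5), $\E(\alpha-\pi_i)^2\le t/16$, so the event $|\alpha-\pi_i|>\eta/2$ has probability at most $t/(4\eta^2)$. By Lemma \ref{zerofree}(c), $\sum_j\Cov(Z_i,Z_j\mid\mathcal O)^2\le1/(8x)$, so this event contributes at most $1/(32\eta^2)$. It remains to prove, for $j\ne i$ and $\eta/2\le\alpha\le1-\eta/2$, that
\begin{equation}\label{goal}
\E\big[\Cov(Z_i,Z_j\mid\mathcal O_i)^2\,\big|\,\mathcal H_i\big]\le C\,\V\big(\E[Z_j\mid\mathcal O_i]\,\big|\,\mathcal H_i\big).
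\end{equation}
We condition on $\mathcal H_i$ from now on. Suppose first that $\mathcal O_i$ reports two clusters $u,v$ of $i$, with $u$ in the first family. Let $\omega>0$ be the probability function of $(\tilde T_u,\tilde T_v)$ on $\{0,\ldots,|u|\}\times\{0,\ldots,|v|\}$.

\textit{Two properties of $\omega$.} First, the values of $\omega$ at horizontal or vertical neighbors differ by a factor of at most $\Delta/x$. This holds given $\bZ$, because each noisy total is a sum of at most $\Delta$ independent Bernoulli variables with odds in $[x,1/x]$. It is preserved by averaging over $\bZ$.

Second, $\omega$ is log-concave along every line of direction $(1,1)$. To see this, count noisy ones in the first family of clusters and noisy zeros in the second. Given $\mathbf G$, the generating polynomial of these counts is a product over units. A unit in clusters $u',v'$ with conditional treatment probability $\alpha'$ contributes
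\[
(1-x+xs_{u'})(1-x+xs_{v'})\{\alpha'\chi(s_{u'})+(1-\alpha')\chi(s_{v'})\},\qquad\chi(s)=\frac{x+(1-x)s}{1-x+xs},
\]
with the variable of a missing cluster set to one. The map $\chi$ preserves the upper half-plane, so the product is stable. By (F3), the conditional generating polynomial of $(\tilde T_u,|v|-\tilde T_v)$ and its homogeneous parts are stable. Setting $s_v=1$ in a homogeneous part gives a polynomial with only real zeros. Newton's inequalities now give the claim.

\textit{A deconvolution bound.} Let $\mathbf S$ be $(\tilde T_u,\tilde T_v)$ with the contribution of unit $i$ removed. That contribution and $Z_i$ are jointly independent of $(Z_j,\mathbf S)$. Define
\[
f(\mathbf s)=\E[(Z_j-\E Z_j)1\{\mathbf S=\mathbf s\}],\qquad f_{ab}(\bk)=f(\bk-(a,b)),\qquad\|g\|_\omega^2=\sum_\bk\frac{g(\bk)^2}{\omega(\bk)},
\]
and let $F_z(\bk)=\E[(Z_j-\E Z_j)1\{Z_i=z,(\tilde T_u,\tilde T_v)=\bk\}]$. Then
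\begin{align*}
F_1&=\alpha\{(1-x)^2f_{11}+x(1-x)(f_{10}+f_{01})+x^2f_{00}\},\\
F_0&=(1-\alpha)\{(1-x)^2f_{00}+x(1-x)(f_{10}+f_{01})+x^2f_{11}\}.
\end{align*}
The variance on the right of (\ref{goal}) is $\|F_0+F_1\|^2_\omega$. The covariance on the left is $\{(1-q)F_1-qF_0\}/\omega$ with $q=\E[Z_i\mid\mathcal O_i]$, so the left side is at most $(\|F_0\|_\omega+\|F_1\|_\omega)^2$.

Let $J=\max(\|f_{00}\|_\omega,\|f_{11}\|_\omega)$. The first property of $\omega$ and the choice of $x_0$ give
\begin{equation}\label{leak}
x(\|f_{10}\|_\omega+\|f_{01}\|_\omega)\le2\sqrt{\Delta x}\,J\le J/(2C_1).
\end{equation}
In particular, $\|F_0\|_\omega+\|F_1\|_\omega\le2J$. Write $F_0+F_1=g+x(1-x)(f_{10}+f_{01})$, where $g=\alpha_0f_{00}+\alpha_1f_{11}$ and $\eta/4\le\alpha_0,\alpha_1\le1$.

Index the points of the rectangle on one line of direction $(1,1)$ by $k=0,\ldots,l$, where $l\le\Delta$. On this line, $g(k)=\alpha_0f(k)+\alpha_1f(k-1)$ and $f(-1)=f(l)=0$. Solving from either end gives, for $0\le k<l$,
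\[
|f(k)|\le(4/\eta)^\Delta\min\Big\{\sum_{r\le k}|g(r)|,\ \sum_{r>k}|g(r)|\Big\}.
\]
By log-concavity, $\omega(r)\le\min\{\omega(k),\omega(k+1)\}$ either for all $r\le k$ or for all $r>k$. The Cauchy--Schwarz inequality on that side gives
\[
\frac{f(k)^2}{\min\{\omega(k),\omega(k+1)\}}\le\Delta(4/\eta)^{2\Delta}\sum_{r=0}^l\frac{g(r)^2}{\omega(r)} .
\]
Summing over $k$ and over lines yields $J\le C_1\|g\|_\omega$. With (\ref{leak}), we obtain $J\le2C_1\|F_0+F_1\|_\omega$, which proves (\ref{goal}).

If only one cluster of $i$ is reported, there is a single line and the terms in (\ref{leak}) are absent. The function $\omega$ is log-concave by (F3), and the same argument applies.
\end{proof}

For a vector $\bz$, let $\bz_U$ denote its restriction to $U$.

\begin{lemma}\label{overlap}
Let $\bz,\bz'$ be independent draws from an $x$-measure with mean $\bar\bz$. Let $0<t\le x/2$, and let $\mathbf G$ be $\sqrt t\,\bz_U$ plus independent standard normal noise. Then
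\[
\log\E\exp\{t(\bz-\bar\bz)_U^T(\bz'-\bar\bz)_U\}\le6t\,\E\|\E[\bz_U\mid\mathbf G]-\bar\bz_U\|^2 .
\]
\end{lemma}

\begin{proof}
Define
\[
\psi(\mathbf g)=\log\E\exp\{\sqrt t\,\mathbf g^T(\bz-\bar\bz)_U-t\|(\bz-\bar\bz)_U\|^2/2\},
\]
and let $\kappa(s)=\log\E e^{s\psi(\mathbf g)}$ for standard normal $\mathbf g$. Then $\kappa(0)=\kappa(1)=0$, and $\kappa(2)$ is the left side of the claim. Since $z_i^2=z_i$, the exponent is affine in $\bz$. Thus $\nabla^2\psi$ is $t$ times the covariance matrix of $\bz_U$ under an $x$-measure, and Lemma \ref{zerofree}(c) gives $0\preceq\nabla^2\psi\preceq\frac14\mathbf I$.

Let $\nu_s$ be the standard normal law tilted by $e^{s\psi}$, and put $D(s)=\E_{\nu_s}\|\nabla\psi\|^2$. For $0\le s\le2$, (F4) applies to $\nu_s$. It gives
\[
\kappa''(s)=\V_{\nu_s}\psi\le2D(s),\qquad
|D'(s)|=|\Cov_{\nu_s}(\psi,\|\nabla\psi\|^2)|\le\sqrt{2D(s)}\sqrt{D(s)/2}=D(s).
\]
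Hence $D(s)\le eD(1)$ on $[0,2]$, and $\kappa(2)=\kappa(2)-2\kappa(1)+\kappa(0)\le6D(1)$. Finally, $\nu_1$ is the law of $\mathbf G-\sqrt t\,\bar\bz_U$, and at this point $\nabla\psi=\sqrt t(\E[\bz_U\mid\mathbf G]-\bar\bz_U)$.
\end{proof}

\subsection{Proof of Theorem \ref{local}}

\begin{proof}
Write $\bz^*=\E[\bZ\mid\bT,\bW]$. If the theorem fails, there is a sequence of instances, indexed by $j$, with $H(\bW\mid\bT)\le n/j$ and $\E\|\bz^*-\bphi^j\|^2>\delta n$. This error is nonincreasing in the superscript. It is therefore enough to find a fixed $K$ for which it is eventually below $\delta n$ along a subsequence. Limits below are taken as $j\to\infty$ unless stated otherwise.

\medskip\noindent\textit{Step 1: Very large clusters.}
Pass to a subsequence along which $n^{-1}\sum_{|v|>D}|v|\to\beta(D)$ for every integer $D$. Choose $D_j\to\infty$ so slowly that $n^{-1}\sum_{|v|>D_j}|v|\to\inf_D\beta(D)$. Remove the clusters larger than $D_j$ from the layout and append their totals to $\bW$. This increases $H(\bW\mid\bT)$ by at most $2n\log(1+D_j)/D_j=o(n)$. It does not change $\bz^*$, and for fixed $K$ it eventually does not change $\bphi^K$. The remaining layouts satisfy
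\begin{equation}\label{tight}
\lim_{D\to\infty}\limsup_j\ n^{-1}\sum_{|v|>D}|v|=0 .
\end{equation}
For every fixed $r$, it follows that
\begin{equation}\label{balls}
\lim_{D\to\infty}\limsup_j\ n^{-1}\big|\{i:\mathcal V_i(r)\text{ contains a cluster larger than }D\}\big|=0 .
\end{equation}
The case $r=1$ follows from (\ref{tight}). For the induction, consider the units $i$ such that $\mathcal V_i(r)$ has no cluster larger than $D$, while $\mathcal V_i(r+1)$ has one larger than $D'\geq D$. Some member of that large cluster lies in a cluster of $\mathcal V_i(r)$. There are thus at most $2N_{\max(D,r)}\sum_{|v|>D'}|v|$ such units. Letting $D'\to\infty$ and then $D\to\infty$ completes the induction.

By (\ref{tight}), we can fix $\Delta$ so that eventually at most $\delta n/4$ units lie outside $U$.

\medskip\noindent\textit{Step 2: Weak side information.}
Along a further subsequence, let $e_K=\lim_jn^{-1}\E\|(\bZ-\bphi^K)_U\|^2$ for every $K$, and let $e_\infty=\inf_Ke_K$. For each fixed $x$,
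\begin{equation}\label{plateau}
e_\infty\le\liminf_jR(x,0,0)\le\limsup_jR(x,x,0)\le\inf_K(e_K+2KN_Kx).
\end{equation}
The first inequality follows from Lemma \ref{truncate} and (\ref{balls}). Indeed, when $\mathcal V_i(r)\subset S_i(K)$, the predictor $\phi_i^K$ is at least as accurate as any function of the noisy totals in $\mathcal V_i(r)$. For the last inequality, all totals in $S_i(K)$ are reported without error except on an event of probability at most $2KN_Kx$.

The right side of (\ref{plateau}) tends to $e_\infty$ as $x\to0$. We may therefore choose $x=x_j\to0$ so slowly that
\begin{equation}\label{slow}
R(x,0,0)\to e_\infty,\qquad R(x,x,0)\to e_\infty,\qquad H(\bW\mid\bT)=o(xn).
\end{equation}
Lemma \ref{compare} now gives
\begin{equation}\label{flat}
0\le R(x,x,0)-R(x,x,x/C)\to0 .
\end{equation}

\medskip\noindent\textit{Step 3: Analytic continuation.}
Let $\langle\cdot\rangle$ denote expectation over a draw $\bz$ from the posterior given $\mathcal O(x,x,0)$, and let $\bar\bz=\langle\bz\rangle$. Put $d_i=(Z_i-\bar z_i)1\{i\in U\}$. Following Franz and Parisi (1995), we couple the draw to the true assignment:
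\[
\Gamma_j(\theta)=\frac1{xn}\E\log\big\langle\exp\{\theta x\,\bd^T(\bz-\bar\bz)\}\big\rangle .
\]
This function is nonnegative and convex, and $\Gamma_j(0)=0$. Given the observation, $\bZ$ is itself a draw from the posterior. Jensen's inequality, Lemma \ref{overlap} and (\ref{flat}) give
\[
\Gamma_j(1/C)\le(6/C)\{R(x,x,0)-R(x,x,x/C)\}\to0 .
\]
Hence $\Gamma_j\to0$ on $[0,1/C]$. With $\bw$ the prior odds,
\[
\Gamma_j'(\theta)=n^{-1}\E\,\bd^T\{\bar\bz(\bw e^{\theta x\bd})-\bar\bz\}.
\]
By Lemma \ref{zerofree}(a,b), this derivative is holomorphic and bounded by $2$ on $|\operatorname{Im}\theta|<1$, a strip that does not depend on $j$. Vitali's theorem yields
\begin{equation}\label{all}
\Gamma_j(\theta)\to0\qquad\text{for every real }\theta .
\end{equation}

\medskip\noindent\textit{Step 4: Removing the noise.}
Fix $\theta>M>1$, and put $t=\theta x$ and $y=Mx$. For large $j$ we have $y\le1/4$. Given the marks and $\bd$, define
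\[
L(\bk,y,s)=\log\sum_\bz P(\bz)\,e^{s\bd^T\bz}\prod_{v\text{ reported}}\ell_v^y(k_v\mid\bz),\qquad
\Lambda(\bk,y)=L(\bk,y,t)-L(\bk,y,0),
\]
where $P$ is the prior law of $\bZ$. Then $xn\Gamma_j(\theta)=\E\Lambda(\tilde\bT,x)-t\E\bd^T\bar\bz$. We bound this from below by three comparisons.

(i) In $L(\bT,y,t)$, keep only the $\bz$ that give the realized value of $(\bT,\bW)$. For these, the product of likelihoods is at least $(1-y)^{2n}\ge e^{-4yn}$. Jensen's inequality gives
\[
\E L(\bT,y,t)\ge t\E\bd^T\bz^*-H(\bT,\bW)-4yn .
\]
Next, $e^{L(\cdot,y,0)}$ is a probability function. By Gibbs' inequality, $-\E L(\bT,y,0)$ is at least the entropy of the true totals of the reported clusters, given the marks. The expected number of withheld clusters is at most $2xn$, and each has at most $\Delta$ units. Therefore
\[
\E\Lambda(\bT,y)\ge t\E\bd^T\bz^*-4yn-2xn\log(1+\Delta)-H(\bW\mid\bT).
\]

(ii) We have $\E\sum_v|\tilde T_v-T_v|\le2xn$. Lemma \ref{zerofree}(d), applied at noise level $y$, gives
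\[
\E\Lambda(\tilde\bT,y)\ge\E\Lambda(\bT,y)-4tn/M .
\]

(iii) Expand the likelihoods as sums over the noise variables of the reported clusters. Let $\langle\cdot\rangle_{y,s}$ denote expectation under the joint law of $\bz$ and these variables that is defined by $L(\tilde\bT,y,s)$. Let $N$ be the number of these variables that equal one. Changing $y$ to $x$ multiplies each term of the sum by a factor between $M^{-N}$ and $e^{4yn}$. Jensen's inequality then gives
\[
\Lambda(\tilde\bT,x)\ge\Lambda(\tilde\bT,y)-4yn-\langle N\rangle_{y,t}\log M .
\]
The density of $\langle\cdot\rangle_{y,t}$ with respect to $\langle\cdot\rangle_{x,0}$ is proportional to $\rho^Ne^{t\bd^T\bz}$, where $\rho=M(1-x)/(1-y)\in[1,2M]$. It is therefore at most $e^{tn}(2M)^N$. Since $\langle\cdot\rangle_{x,0}$ is the true posterior, averaging it over the data returns the prior law of the noise. Thus
\[
\log(\theta/M)\,\E\langle N\rangle_{y,t}\le\log\E\langle(\theta/M)^N\rangle_{y,t}\le tn+2n\log(1+2\theta x)\le5tn .
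\]

The observation is independent of $\bZ$ given $\bT$, so $\E\bd^T(\bz^*-\bar\bz)=\E\|(\bz^*-\bar\bz)_U\|^2$. Combining (i)--(iii), dividing by $tn$, and using (\ref{slow}) and (\ref{all}), we obtain
\[
\limsup_j\frac1n\E\|(\bz^*-\bar\bz)_U\|^2\le\frac{8M+2\log(1+\Delta)}\theta+\frac4M+\frac{5\log M}{\log(\theta/M)} .
\]
Letting $\theta\to\infty$ and then $M\to\infty$ shows that the left side is zero.

By orthogonality and (\ref{slow}), $n^{-1}\E\|(\bZ-\bz^*)_U\|^2\to e_\infty$. By orthogonality again, $n^{-1}\E\|(\bz^*-\bphi^K)_U\|^2\to e_K-e_\infty$, which is less than $\delta/2$ for a large fixed $K$. The units outside $U$ contribute at most $\delta/4$. This is the required contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{dr}}

\begin{proof}
Let $\varepsilon_i=\varepsilon_i(Z_i)$. Given $\bZ$, these errors are independent with mean zero and variance $\sigma^2$. When $\bb^T\bZ>0$,
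\begin{equation}\label{error}
\hat\tau-\tau=\frac{\bb^T\bmu+\bb^T\beps}{\bb^T\bZ}.
\end{equation}
Fix $\delta>0$, take $K$ from Theorem \ref{local}, and write $\bphi=\bphi^K$. That theorem, with constant $\bW$, gives
\begin{equation}\label{sandwich}
\In\le\E\|\bZ-\bphi\|^2=\E(\bZ-\bphi)^T\bZ\le\In+\delta n .
\end{equation}
Changing one $Z_i$ changes $\|\bZ-\bphi\|^2$ and $(\bZ-\bphi)^T\bZ$ by at most $B_K=2N_K+1$. Both therefore have variance $O(n)$.

We first bound the denominator without assuming either model. Let $\bW=\sum_iZ_i\mathbf c(\mathbf X_i)$, and let $\mathcal E$ be the event that $\log|\mathcal B|\le n/(2K)$. This event is determined by $(\bT,\bW)$. The statistic $\bW'=(\bW,\bZ1_{\mathcal E})$ satisfies $H(\bW'\mid\bT)\le o(n)+n/(2K)$, and on $\mathcal E$ it reveals $\bZ$. Theorem \ref{local} gives $\E[1_{\mathcal E}\|\bZ-\bphi\|^2]\le\delta n$ for large $n$. Since $\|\bZ-\bphi\|^2\ge\iota n/2$ with probability tending to one, $\limsup\Pr(\mathcal E)\le2\delta/\iota$. As $\delta$ is arbitrary, $n/\log|\mathcal B|=O_p(1)$.

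Subadditivity of entropy gives $\log|\mathcal B|\le\sum_ih(\hat p_i)\le2(n\sum_i\hat p_i)^{1/2}$. Also $\bb^T\bZ=\frac12\sum_i\hat p_i$ and $\|\bb\|^2\ge(\sum_i\hat p_i)^2/n$. Hence $n/\bb^T\bZ$ and $n/\|\bb\|^2$ are $O_p(1)$. Because $|b_i|\le1$, Lyapunov's theorem conditional on $\bZ$ gives $\bb^T\beps/(\sigma\|\bb\|)\to_d\mathcal N(0,1)$.

By Lemma \ref{basic}, $\bb^T\bmu=O_p(\sqrt n)$ under the propensity model and $\bb^T\bmu=0$ under the outcome model. With (\ref{error}), this proves parts 1 and 2.

For part 3, subtract from $\bmu$ its projection on the column space of $\bA$. Lemma \ref{basic} then gives $\bb^T\bmu=o_p(\sqrt n)$. Lemma \ref{basic} and Theorem \ref{local} also give $\E\|\bb-(\bZ-\bphi)\|^2\le\delta n$ for large $n$. Thus $\|\bb\|^2$ and $\bb^T\bZ$ differ from $\|\bZ-\bphi\|^2$ and $(\bZ-\bphi)^T\bZ$, respectively, by at most $2\sqrt\delta\,n$ in mean absolute value. By (\ref{sandwich}) and the variance bounds, both equal $\In+o_p(n)$. Slutsky's theorem completes the proof.
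\end{proof}

\subsection{Proof of Theorem \ref{minimax}}

\begin{proof}
\textit{Part 1.} Subtracting $\mu_i^0+\tau^0Z_i$ from $Y_i$, we may take $\bmu^0=\mathbf 0$ and $\tau^0=0$. Let $P_0$ be the law of $\bZ$ under $\bpi^0$. Fix $\delta>0$, and take $K$, $\bphi$ and $B_K$ as in the previous proof, computed under $P_0$. Put $\bd=\bZ-\bphi$, and fix $0<\rho<\min(r,\delta^2/B_K^2)$.

Give each cluster with at most $K$ units a shift $a_v\in\{0,\rho/K,2\rho/K,\ldots,\rho\}$, and set $a_v=0$ for the other clusters. Let the joint law of $(\mathbf a,\bZ)$ be proportional to $P_0(\bz)\exp\{\mathbf a^T\bT(\bz)\}$. Given $\mathbf a$, the treatments are independent with logits $\operatorname{logit}\pi_i^0+\sum_{v\ni i}a_v$, so the propensity model holds. The marginal law of $\bZ$ has density at most $e^{2\rho n}$ with respect to $P_0$. McDiarmid's inequality and (\ref{sandwich}) therefore give
\begin{equation}\label{small}
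\Pr\{\|\bd\|^2>\In(\bpi^0)+2\delta n\}\le\exp(2\rho n-2\delta^2n/B_K^2)\to0 .
\end{equation}

Given $\bZ$, the shifts are independent, and $\Pr\{a_v=a\mid\bZ\}\propto e^{aT_v}$. The matrix $(e^{ak})$, with $a$ on the grid and $k=0,\ldots,K$, is an invertible Vandermonde matrix. Normalizing it and taking tensor powers, we find functions $g_i$ of $(a_v)_{v\in S_i(K)}$ such that
\[
\E[g_i(\mathbf a)\mid\bZ]=\phi_i .
\]
These functions are bounded by a constant that depends only on $K$ and $\rho$.

Fix $L>0$. For $|u|\le L$, set $\tau=u/\sqrt n$ and $\mu_i=-\tau g_i(\mathbf a)$. For large $n$, every pair $(\mathbf a,u)$ defines a law in $\mathcal P_n(r)$. Let $Q_u$ be the law of $(\bZ,\mathbf Y)$ averaged over $\mathbf a$, so that $\mathbf Y=\tau(\bZ-\mathbf g)+\beps$. Let $\tilde Q_u$ have the same law of $\bZ$, but with $\mathbf Y=\tau\bd+\beps$.

Condition on $\bZ$, let $\mathbf g'$ be an independent copy of $\mathbf g$, and put $\kappa=u^2/(\sigma^2n)$. The squared $L^2(Q_0)$ distance between the densities of $Q_u$ and $\tilde Q_u$ is
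\[
\E e^{\kappa(\bZ-\mathbf g)^T(\bZ-\mathbf g')}-2\E e^{\kappa(\bZ-\mathbf g)^T\bd}+e^{\kappa\|\bd\|^2}.
\]
The exponents are uniformly bounded and have the common mean $\kappa\|\bd\|^2$. Their variances are $O(1/n)$, because each $g_i$ is independent of all but at most $N_K^2$ of the others. Hence the total variation distance between $Q_u$ and $\tilde Q_u$ tends to zero, uniformly in $|u|\le L$.

Under $\tilde Q_u$, the law of $\bZ$ does not involve $u$. Given $\bZ$, the experiment reduces to one normal observation with mean $u$ and variance $n\sigma^2/\|\bd\|^2$, and it is uninformative if $\bd=\mathbf 0$. By (\ref{small}), this variance is at least $s^2=\sigma^2/(\iota+3\delta)$ with probability tending to one. A noisier observation can be simulated from one with variance $s^2$.

Let $\xi$ be standard normal. With variance $s^2$, the probability that an estimate falls within $c$ of $u$, averaged over $u\in[-L,L]$, is at most
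\[
\frac1{2L}\int\min\big[\Pr\{|s\xi|\le c\},\ \Pr\{|y+s\xi|\le L\}\big]\,dy .
\]
This tends to $\Pr\{|s\xi|\le c\}$ as $L\to\infty$. A supremum over $\mathcal P_n(r)$ is at least an average over $(\mathbf a,u)$, so the limit inferior in part 1 is at least $2\Phi(-c/s)$. Now let $\delta\to0$.

\textit{Part 2.} By part 1 and a diagonal argument, it suffices to consider a sequence of laws in $\mathcal P_n(r_n)$ with $r_n\to0$. Couple the treatments under $\bpi$ and $\bpi^0$ unit by unit. Using the predictor $\bphi$ built under $\bpi^0$, we obtain
\[
\In(\bpi)\le\E_{\bpi}\|\bZ-\bphi\|^2\le\In(\bpi^0)+\delta n+B_Kr_nn .
\]
Theorem \ref{local} also applies under $\bpi$, with $\eta/2$ in place of $\eta$, so the roles of $\bpi$ and $\bpi^0$ can be exchanged. Hence $\In(\bpi)/n\to\iota$. Since $\|\bmu-\bmu^0\|=o(\sqrt n)$, part 3 of Theorem \ref{dr} gives the result.
\end{proof}

\subsection{Proof of Corollary \ref{count}}

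\begin{proof}
If $H(\bZ\mid\bT)=o(n)$, apply Theorem \ref{local} with $\bW=\bZ$. For every $\delta>0$, this gives $\In\le\E\|\bZ-\bphi^K\|^2\le\delta n$ for large $n$. Conversely,
\[
H(\bZ\mid\bT)\le\sum_i\E\,h(\E[Z_i\mid\bT])\le2\sqrt{n\In}.
\]
Under the propensity model, $\bZ$ is uniform on a set of size $|\mathcal B|$ given $\bA^T\bZ$. Thus $\E\log|\mathcal B|=H(\bZ\mid\bA^T\bZ)$, which equals $H(\bZ\mid\bT)-o(n)$ by Assumption \ref{a3}.
\end{proof}

\end{document}
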